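# Dimension results for multi-index assignment polytopes of higher degree and large order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(k,s)$ assignment polytope of degree $d$ arises when a polynomial of degree $d$ is optimised over the solutions of the $(k,s)$ assignment problem of order $n$. Degree one gives the polytopes studied by Magos, Mourtos and Appa. For all $k>s\ge1$ we show that there is a constant $C=C(k,s)$ with the following property. If $n\ge Cd$, every real polynomial equation of degree at most $d$ satisfied by all solutions follows, within degree $d$, from the assignment, integrality and conflict constraints. In this range we obtain the affine hull of the polytope and an exact formula for its dimension. One may take $C=3$ for all axial problems and $C=4$ for Latin squares. In general the constant comes from a theorem of Keevash and is not explicit. For $s\ge2$ and $n\ge400k$, the statement about equations fails in some degree below $5n/2$, so its range is optimal up to a constant factor.

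## 1 Introduction

A multi-index assignment problem asks for a cheapest family of $k$-tuples on $n$ symbols in which any $s$ of the indices display each combination of symbols exactly once. The problem is called *axial* when $s=1$ and *planar* when $s=2$. Its solutions include permutations, Latin squares and sets of mutually orthogonal Latin squares. Costs may be attached to single tuples, to pairs of tuples as in the quadratic assignment problem, or to sets of up to $d$ tuples. Each value of $d$ gives a polytope, and the first polyhedral question is which equations hold on it.

For $d=1$ this question has been studied in depth. After the three-index cases [2, 5], Magos, Mourtos and Appa [12] showed that the assignment constraints give all equations of the axial polytopes for $n\ge3$, and of the non-empty planar polytopes for $n\ge\max\{5,k-1\}$; see also [1]. Bulutoglu [4] restricted the possible dimensions for general $s$. Lee [11] determined the dimension for prime powers $n\ge k-1$ and found families with additional equations.

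For $d\ge2$, the results known to us concern two indices. The dimension of the quadratic assignment polytope was found by Padberg and Rijal [13] and by Jünger and Kaibel [9]. A theorem of Rhoades [14] describes the equations of permutation matrices in every degree. Braun et al. [3] showed that equations of degree $d$ on the perfect matchings of a complete graph have derivations of degree $O(d)$.

This paper extends the dimension theorems of [12] from degree one to all degrees $d\le n/C(k,s)$, for every pair $(k,s)$. In this range the constraints generate all valid equations without any increase in degree, and the polytope has dimension

$$\sum_{m=0}^{d}(-1)^{d-m}\binom{\rho-1-bm}{d-m}\,p_m\;-\;1. \tag{1.1}$$

Here $b=\binom ks$, the number $\rho=\sum_{r=0}^s\binom kr(n-1)^r$ is the rank of the assignment constraints found in [12], and $p_m$ counts the partial assignments with $m$ tuples. For $d=1$ the formula gives $n^k-\rho$. To our knowledge, all cases with $k\ge3$ and $d\ge2$ are new. We claim nothing new for $k=2$ or for $d=1$, where the work cited above also covers smaller orders.

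Section 1.1 fixes notation and Section 1.2 states the constraints. Section 2 defines the polytopes and reduces their study to homogeneous polynomials. Section 3 counts the homogeneous polynomials modulo the constraints. The main result, Theorem 4.5, is proved in Section 4. Sections 5 and 6 give the explicit ranges $n\ge3d$ for axial problems and $n\ge4d$ for Latin squares. Section 7 shows that, for $s\ge2$, a linear bound on the degree is necessary.

### 1.1 Definitions and notation

Throughout, $k>s\ge1$, $K=\{1,\dots,k\}$ is the set of *indices* and $M=\{1,\dots,n\}$ is the set of *symbols*. The numbers $b$ and $\rho$ are as above.

A *partial tuple* is an element $g\in M^S$ with $S\subseteq K$, and its size is $|g|=|S|$. It is a *tuple* if $S=K$ and an *$s$-tuple* if $|S|=s$. A tuple *covers* each of its restrictions. Two partial tuples *conflict* if there are at least $s$ indices at which both are defined and equal. In particular, a partial tuple of size at least $s$ conflicts with itself.

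A *partial assignment* is a set of tuples in which no two distinct members conflict. Let $\mathcal Q_m$ be the set of partial assignments with $m$ tuples, so that $p_m=|\mathcal Q_m|$. A *solution* is a partial assignment that covers every $s$-tuple.

A *box* is a product $B_1\times\dots\times B_k$ of subsets of $M$, called its *sides*. It is a *$q$-box* if all sides have size $q$. Two boxes *meet in index $i$* if their $i$th sides intersect. A *solution on* a $q$-box $B$ is a partial assignment contained in $B$ that covers every $s$-tuple whose entries lie in the corresponding sides.

Let $V=\mathbb R^M$, with unit vectors $e_v$, and let $U=V^{\otimes k}$ be the space of real vectors indexed by tuples. All tensor powers carry the standard inner product. The incidence vector of a set $X$ of tuples is $1_X\in U$. We write $\ell_g$ for the incidence vector of the tuples covering $g$, and $\ell_g(x)=\langle\ell_g,x\rangle$.

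### 1.2 Mathematical formulation

The $(k,s)$ assignment problem of degree $d$ is to minimise a real polynomial of degree at most $d$ in $x\in U$, subject to

$$\ell_f(x)-1=0\quad\text{for every $s$-tuple } f, \tag{1.2}$$

$$x_c^2-x_c=0\quad\text{for every tuple } c, \tag{1.3}$$

$$x_cx_{c'}=0\quad\text{for all distinct conflicting tuples } c,c'. \tag{1.4}$$

The feasible points are the incidence vectors of solutions. We call the left-hand sides of (1.2)–(1.4) the *constraint polynomials*.

**Definition 1.1.** An *identity* is a real polynomial that vanishes at all feasible points. A polynomial is *derivable in degree $d$* if it is a sum of products $GH$, where $H$ is a constraint polynomial and $\deg G+\deg H\le d$.

Every derivable polynomial is an identity. Our subject is the converse, with no loss in the degree.

## 2 Assignment polytopes of degree $d$

### 2.1 General concepts

For a partial assignment $Q$ put $x_Q=\prod_{c\in Q}x_c$. The *$(k,s)$ assignment polytope of degree $d$* is

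$$P^{(k,s)}_{I,d}=\operatorname{conv}\{(x_Q)_{Q\in\mathcal Q_1\cup\dots\cup\mathcal Q_d}: x\text{ feasible}\}.$$

For $d=1$ it is the polytope $P_I^{(k,s)}$ of [12]. Denote its coordinates by $y_Q$ and put $y_\emptyset=1$. For each partial assignment $Q$ with $|Q|<d$, and each $s$-tuple $f$ not covered by $Q$, its points satisfy

$$\sum\{y_{Q\cup\{c\}}: c\text{ covers } f,\ Q\cup\{c\}\in\mathcal Q_{|Q|+1}\}=y_Q. \tag{2.1}$$

These are the equations produced by the linearisation of Sherali and Adams [15]. Together with $y\ge0$ they define the *linear relaxation* $P^{(k,s)}_d$.

As in [14], we pass to terms of highest degree. Let $J\subseteq\mathbb R[x]$ be the ideal generated by the highest-degree parts of the constraint polynomials. These are the forms $\ell_f(x)$ and the products $x_cx_{c'}$ with $c,c'$ in conflict, including $c=c'$. Using subscripts for homogeneous parts, put

$$h_e=\dim\mathbb R[x]_e/J_e .$$

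**Lemma 2.1.** *Suppose that a solution exists and that, for $1\le e\le d$, every identity $F$ of degree $e$ has $F_e\in J$. Then:*

*(a) every identity of degree at most $d$ is derivable in degree $d$;*

*(b) the equations (2.1) define the affine hull of $P^{(k,s)}_{I,d}$;*

*(c) $\dim P^{(k,s)}_{I,d}=\dim P_d^{(k,s)}=h_1+\dots+h_d$.*

*Proof.* Every element of $J_e$ is the part of degree $e$ of a polynomial derivable in degree $e$. Subtracting such polynomials reduces an identity to a constant identity. This constant is zero because a solution exists, which proves (a).

For (b), define a linear map $\Phi$ on polynomials of degree at most $d$. It sends a monomial to $y_Q$ if the tuples occurring in it form a partial assignment $Q$, and to $0$ otherwise. It annihilates the multiples of (1.3) and (1.4). It sends a monomial times $\ell_f(x)-1$ either to $0$ or to the difference of the two sides of an equation (2.1). If $\sum a_Qy_Q=0$ holds on the polytope, then $\sum a_Qx_Q$ is an identity. Applying $\Phi$ to its derivation writes the equation as a combination of (2.1).

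For (c), let $\mathcal F_e$ be the space of functions on solutions given by polynomials of degree at most $e$. Then $\dim P^{(k,s)}_{I,d}=\dim\mathcal F_d-1$. A form of degree $e$ gives a function in $\mathcal F_{e-1}$ exactly when it is the part of degree $e$ of an identity of degree at most $e$. For $1\le e\le d$ this means that it lies in $J_e$. Hence $\dim\mathcal F_e/\mathcal F_{e-1}=h_e$. By (b), the relaxation has the same dimension. □

### 2.2 Known and new cases

Table 1 compares the ranges in which the dimension was known with those obtained here.

Table 1: Ranges in which $\dim P_{I,d}^{(k,s)}$ is determined.

| $(k,s)$ | $d$ | $n$ | Reference |
|---|---|---|---|
| $(k,1)$ | $1$ | $n\ge3$ | [12] |
| $(k,2)$ | $1$ | $n\ge\max\{5,k-1\}$, polytope non-empty | [12] |
| all | $1$ | prime power, $n\ge k-1$ | [11] |
| $(2,1)$ | all | all | [14]; for $d=2$ also [9, 13] |
| all | all | $n\ge C(k,s)\,d$ | Theorem 4.5 |
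| $(k,1)$ | all | $n\ge3d$ | Theorem 5.1 |
| $(3,2)$ | all | $n\ge4d$ | Theorem 6.1 |

## 3 The $(k,s)$ constraints in degree $d$

In this section $n\ge2d$. We decompose $U^{\otimes d}$ so that the constraints account for whole summands, and then compute $h_d$. Decomposing tensor powers of $V$ by set partitions is familiar from the theory of partition algebras (see [8]). We prove the version that we need, starting with a single index.

Regard $V^{\otimes d}$ as the space of functions on $M^d$, and call the elements of $[d]=\{1,\dots,d\}$ *positions*. A *pattern* is a pair $\alpha=(A,\pi)$, where $A\subseteq[d]$ and $\pi$ is a partition of $A$. Write $j\sim_\alpha l$ if $j$ and $l$ are distinct and lie in one block of $\pi$. A point $v\in M^A$ has *type* $\pi$ if $v_j=v_l$ holds exactly when $j$ and $l$ lie in one block. Patterns are partially ordered by

$$(A,\pi)=\alpha\le\alpha'=(A',\pi')\iff A\subseteq A'\ \text{ and }\ (j\sim_{\alpha'}l\Rightarrow j\sim_\alpha l).$$

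**Definition 3.1.** Let $L_\alpha$ be the space of functions on $M^d$ that depend only on the positions in $A$ and vanish unless $v_j=v_l$ for all $j\sim_\alpha l$. Let $V_\alpha\subseteq L_\alpha$ consist of the functions that vanish unless $v|_A$ has type $\pi$, and that sum to zero over $v_j\in M$ whenever $\{j\}$ is a block of $\pi$.

A *test vector* of pattern $\alpha$ is a vector

$$u=\bigotimes_{j\in A}(e_{v_j}-e_{z_j})\otimes\bigotimes_{j\notin A}e_{z_j},$$

with each factor in its own position, where $v\in M^A$ has type $\pi$ and $z_1,\dots,z_d$ are distinct symbols not occurring in $v$.

**Lemma 3.2.**

*(a) A test vector of pattern $\alpha$ is orthogonal to $L_\beta$ unless $\alpha\le\beta$.*

*(b) No non-zero element of $V_\alpha$ is orthogonal to all test vectors of pattern $\alpha$.*

*Proof.* (a) Let $\alpha=(A,\pi)$ and $\beta=(A',\pi')$. If $j\in A\setminus A'$, the test vector sums to zero along position $j$, on which the functions in $L_\beta$ do not depend. If $j\sim_\beta l$ but not $j\sim_\alpha l$, the test vector is supported on points with different entries in positions $j$ and $l$. The functions in $L_\beta$ vanish there.

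(b) Let $\phi\in V_\alpha$ be orthogonal to all these test vectors. Let $I$ be the union of the one-element blocks of $\pi$, and let $m=|I|$. Fix entries on $A\setminus I$ of the type prescribed by $\pi$, and let $M'$ be the set of symbols not used by them. Then $\phi$ restricts to a function $\psi$ on $(M')^I$ which vanishes at non-injective points and sums to zero along every position. It suffices to prove that $\psi=0$.

In the expansion of $\langle u,\phi\rangle$, any term that selects $z_j$ at a position $j\in A\setminus I$ is zero. Therefore

$$\Big\langle\psi,\bigotimes_{j\in I}(e_{v_j}-e_{z_j})\Big\rangle=0 \tag{3.1}$$

for any $2m$ distinct symbols $v_j,z_j\in M'$. Since $n\ge2d$, such symbols exist, and every such choice extends to a test vector.

Fix an injective $v\in(M')^I$ with image $Y$, and sum (3.1) over all choices of $z$. This gives

$$\sum_{R\subseteq I}(-1)^{|R|}N_{|R|}\sum_{z\in(M'\setminus Y)^R}\psi(v|_{I\setminus R},z)=0,$$

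where $N_{|R|}>0$ counts the extensions of an injection $R\to M'\setminus Y$ to an injection on $I$. Using the zero sum at each position of $R$, the inner sum becomes

$$(-1)^{|R|}\sum_{z\in Y^R}\psi(v|_{I\setminus R},z).$$

Only the rearrangements $z$ of $v|_R$ contribute to this sum. Hence

$$\sum_{R\subseteq I}N_{|R|}\,\Sigma_R\psi=0,$$

where $\Sigma_R$ is the sum of all permutations of the positions in $R$. Each $\Sigma_R$ is $|R|!$ times an orthogonal projection, and $\Sigma_\emptyset$ is the identity. The operator on the left is thus positive definite, and $\psi=0$. □

**Lemma 3.3.** *For every pattern $\alpha$ we have $L_\alpha=\bigoplus_{\beta\le\alpha}V_\beta$. In particular, $V^{\otimes d}=\bigoplus_\beta V_\beta$.*

*Proof.* If $\beta\le\alpha$, then $V_\beta\subseteq L_\beta\subseteq L_\alpha$. To see that the sum is direct, suppose that $\sum\phi_\beta=0$ with $\phi_\beta\in V_\beta$ not all zero, and take $\beta$ maximal with $\phi_\beta\ne0$. By Lemma 3.2(a), $\phi_\beta$ is orthogonal to all test vectors of pattern $\beta$. This contradicts Lemma 3.2(b).

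We prove that the sum is all of $L_\alpha$ by induction on the number of blocks of $\alpha=(A,\pi)$. The case $A=\emptyset$ is clear. Let $L'$ be the sum of the spaces $L_\beta$, where $\beta\le\alpha$ has fewer blocks than $\alpha$. It suffices to show that $L_\alpha=V_\alpha+L'$.

View the elements of $L_\alpha$ as functions on $M^A$, and let $\Omega$ be the set of points of type $\pi$. A function supported on points of types strictly coarser than $\pi$ lies in $L'$. It remains to treat the functions supported on $\Omega$. Among these, the orthogonal complement of $V_\alpha$ is spanned by the indicators of the sets

$$\{v\in\Omega: v|_{A\setminus\{j\}}=\bar v\},$$

where $\{j\}$ is a block of $\pi$ and $\bar v$ has the type obtained by deleting that block. Such an indicator differs from the indicator of $\{v\in M^A:v|_{A\setminus\{j\}}=\bar v\}$ only at points of strictly coarser type. The latter indicator does not depend on position $j$, so it lies in $L'$. Hence so does the former. □

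We now treat all $k$ indices, identifying $U^{\otimes d}$ with $(V^{\otimes d})^{\otimes k}$. A *diagram* is a sequence $D=(\alpha_1,\dots,\alpha_k)$ of patterns $\alpha_i=(A_i,\pi_i)$. Diagrams are ordered componentwise. Put $V_D=\bigotimes_iV_{\alpha_i}$ and $L_D=\bigotimes_iL_{\alpha_i}$. By Lemma 3.3,

$$U^{\otimes d}=\bigoplus_DV_D,\qquad L_D=\bigoplus_{D'\le D}V_{D'}. \tag{3.2}$$

For a position $j$, let $T_j(D)=\{i\in K:j\in A_i\}$.

**Definition 3.4.** A diagram $D$ is *conflict-free* if, for all positions $j\ne l$, we have $j\sim_{\alpha_i}l$ for at most $s-1$ indices $i$. It is *admissible* if it is conflict-free and $|T_j(D)|>s$ for every $j$. Let $W$ be the sum of the spaces $V_D$ over all diagrams that are not admissible.

If $D$ is admissible and $D\le D'$, then $D'$ is admissible.

For a sequence $\mathbf S=(S_1,\dots,S_d)$ of subsets of $K$, let $U_{\mathbf S}$ be the subspace with basis

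$$\ell_{g_1}\otimes\dots\otimes\ell_{g_d},\qquad g_j\in M^{S_j}. \tag{3.3}$$

Let $Y_{\mathbf S}$ be the span of those basis vectors in which $g_j$ and $g_l$ conflict for some $j\ne l$.

**Lemma 3.5.**

*(a) $U_{\mathbf S}$ is the sum of the spaces $V_D$ with $T_j(D)\subseteq S_j$ for all $j$. Its subspace $Y_{\mathbf S}$ is the sum of those for which $D$ is not conflict-free.*

*(b) The map $U^{\otimes d}\to\mathbb R[x]_d$ given by $a\mapsto\langle a,x^{\otimes d}\rangle$ sends $W$ onto $J_d$.*

*Proof.* We have $U_{\mathbf S}=L_{D_0}$, where $T_j(D_0)=S_j$ for all $j$ and all blocks of $D_0$ have one element. Now take $j\ne l$ and an $s$-set $S\subseteq S_j\cap S_l$. The vectors (3.3) in which $g_j$ and $g_l$ agree on $S$ span $L_{D_1}$, where $D_1$ is obtained from $D_0$ by merging $j$ and $l$ in each index of $S$. Part (a) follows from (3.2), on summing over $j$, $l$ and $S$.

By (a), $W$ is the sum of $Y_{(K,\dots,K)}$ and of the spaces $U_{\mathbf S}$ in which one $S_j$ has size $s$ and the others equal $K$. The first space maps onto the span of the monomials of degree $d$ that contain a conflicting product. The others map onto the span of the multiples of degree $d$ of the forms $\ell_f(x)$. This proves (b). □

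**Theorem 3.6.** *For $n\ge2d$, the number $h_d$ is the coefficient of $t^d$ in*

$$\sum_{m\ge0}p_m\,t^m(1-t)^{\rho-bm}. \tag{3.4}$$

*Proof.* Define weights $w(S)$ for $S\subseteq K$, by downward induction, so that

$$\sum_{S\supseteq T}w(S)=\begin{cases}1,&|T|>s,\\0,&|T|\le s.\end{cases} \tag{3.5}$$

Then $w(K)=1$, $w(S)=0$ for $s<|S|<k$, and $w(S)=-1$ for $|S|=s$. For $g\in M^S$ put $w(g)=w(S)$. Since $n^{|S|}=\sum_{T\subseteq S}(n-1)^{|T|}$, equation (3.5) gives

$$\sum_gw(g)=\sum_{|T|>s}(n-1)^{|T|}=n^k-\rho .$$

The tuples contribute $n^k$ to this sum and the $s$-tuples contribute $-bn^s$. Hence

$$\sum_{|g|<s}w(g)=bn^s-\rho. \tag{3.6}$$

The symmetric group $\mathfrak S_d$ permutes the positions, and $\sigma V_D=V_{\sigma D}$. By Lemma 3.5(b), $\mathbb R[x]_d/J_d$ is the space of $\mathfrak S_d$-coinvariants of $U^{\otimes d}/W$. Therefore

$$h_d=\frac1{d!}\sum_{\sigma\in\mathfrak S_d}\operatorname{tr}(\sigma\mid U^{\otimes d}/W).$$

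Fix $\sigma$. Only diagrams with $\sigma D=D$ contribute to its trace. For such a diagram, $T_j(D)$ takes a constant value $T_\gamma(D)$ on each cycle $\gamma$ of $\sigma$. By (3.5) and Lemma 3.5(a),

$$\begin{aligned}\operatorname{tr}(\sigma\mid U^{\otimes d}/W)&=\sum_{\substack{D\text{ conflict-free}\\ \sigma D=D}}\operatorname{tr}(\sigma\mid V_D)\prod_\gamma\ \sum_{S\supseteq T_\gamma(D)}w(S)\\&=\sum_{\mathbf S}\Big(\prod_\gamma w(S_\gamma)\Big)\operatorname{tr}(\sigma\mid U_{\mathbf S}/Y_{\mathbf S}).\end{aligned}$$

Here $\mathbf S$ ranges over the sequences that take a constant value $S_\gamma$ on each cycle $\gamma$.

The space $U_{\mathbf S}/Y_{\mathbf S}$ has a basis indexed by the sequences $(g_1,\dots,g_d)$ in (3.3) with no conflict between different positions. Since $\sigma$ permutes this basis, its trace counts the fixed sequences. Thus

$$h_d=\frac1{d!}\sum_{(g_1,\dots,g_d)}\ \sum_{\sigma\text{ fixing }(g_1,\dots,g_d)}\ \prod_\gamma w(g_\gamma),$$

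where the outer sum runs over all sequences of partial tuples with no conflict between different positions, and $g_\gamma$ is the common entry on $\gamma$.

Group these sequences by their underlying multiset, in which $g$ has multiplicity $m_g$. There are $d!/\prod_g m_g!$ sequences in each group. Summing $w^{\text{number of cycles}}$ over $\mathfrak S_m$ gives $w(w+1)\cdots(w+m-1)$. The multiset therefore contributes

$$\prod_g\frac{w(g)(w(g)+1)\cdots(w(g)+m_g-1)}{m_g!}=\prod_g\,[t^{m_g}](1-t)^{-w(g)}.$$

It remains to sum over multisets, with $t$ marking their size.

- Partial tuples of size less than $s$ conflict with nothing and may be repeated freely. By (3.6), they give the factor $(1-t)^{\rho-bn^s}$.
- Partial tuples of size strictly between $s$ and $k$ have weight zero.
- The tuples have weight $1$ and form a partial assignment $Q$, say of size $m$. They give $t^m$.
- The $s$-tuples have weight $-1$ and form an arbitrary subset of the $bn^s-bm$ $s$-tuples not covered by $Q$. They give $(1-t)^{bn^s-bm}$.

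Multiplying and summing over $Q$ yields (3.4). □

## 4 The $(k,s)$ assignment polytope of degree $d$

We now verify the hypothesis of Lemma 2.1. The plan is to realise each product of test vectors for an admissible diagram by $d$ independent local changes to one solution.

An *elementary vector* is an element of $U$ of the form

$$\delta=\bigotimes_{i\in T}(e_{v_i}-e_{z_i})\otimes\bigotimes_{i\notin T}e_{z_i},\qquad T\subseteq K,\quad |T|>s,\quad v_i\ne z_i. \tag{4.1}$$

Its support is a box. These vectors are partite versions of the null designs of Graver and Jurkat [7]. For an integer $q\ge2$ and a real number $\kappa\ge1$, consider two conditions on $(k,s)$.

**(A$_q$)** If a $q$-box $B$ contains the support of an elementary vector $\delta$, then $\delta=\sum_X\lambda_X1_X$ with $\sum_X\lambda_X=0$, where $X$ runs over the solutions on $B$.

**(B$_\kappa$)** If $r\ge1$ and $n\ge\kappa r$, every partial assignment that uses at most $r$ symbols in each index is contained in a solution.

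**Proposition 4.1.** *If (A$_q$) and (B$_\kappa$) hold and $n\ge\kappa qd$, then the hypothesis of Lemma 2.1 is satisfied.*

*Proof.* Applying (B$_\kappa$) to the empty set shows that a solution exists. The assumption on $n$ is inherited by smaller degrees, so it suffices to consider an identity $F$ of degree $d$. Write $F_d(x)=\langle a,x^{\otimes d}\rangle$ with $a\in U^{\otimes d}$ symmetric. Since $n\ge2d$, Section 3 applies. By Lemma 3.5(b), it is enough to show that $a\in W$.

Let $D=(\alpha_1,\dots,\alpha_k)$ be admissible, let $u_i$ be a test vector of pattern $\alpha_i$, and put $u=u_1\otimes\dots\otimes u_k$. We claim that

$$\langle a,u\rangle=0. \tag{4.2}$$

Regrouping the factors by position gives $u=\delta_1\otimes\dots\otimes\delta_d$, where $\delta_j$ is an elementary vector with $T=T_j(D)$. The supports of $\delta_j$ and $\delta_l$ meet in index $i$ only if $j\sim_{\alpha_i}l$, hence in at most $s-1$ indices. Enlarge the support of each $\delta_j$ to a $q$-box $B^j$, always adding symbols that occur in no other side of the same index. This is possible because at most $qd\le n$ symbols are used in each index. Any two of the boxes still meet in at most $s-1$ indices, so tuples from different boxes never conflict.

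By (A$_q$), we can write $\delta_j=\sum_X\lambda^j_X1_X$, where $X$ runs over the solutions on $B^j$ and $\sum_X\lambda_X^j=0$. Choose one solution on each $B^j$. Their union is a partial assignment, which extends to a solution by (B$_\kappa$). Let $x^0$ be the incidence vector of the added tuples. All solutions on $B^j$ cover the same $s$-tuples. Therefore

$$x^0+1_{X_1}+\dots+1_{X_d}$$

is feasible for every choice of solutions $X_j$ on $B^j$. Since $F$ is an identity,

$$\sum_{X_1,\dots,X_d}\lambda^1_{X_1}\cdots\lambda^d_{X_d}\,F(x^0+1_{X_1}+\dots+1_{X_d})=0. \tag{4.3}$$

Now $F(x^0+\xi_1+\dots+\xi_d)$ equals $d!\,\langle a,\xi_1\otimes\dots\otimes\xi_d\rangle$ plus terms each of which is independent of some $\xi_j$. Those terms cancel in (4.3), because $\sum_X\lambda^j_X=0$. What remains is $d!\,\langle a,u\rangle$, which proves (4.2).

Write $a=\sum_Da_D$ according to (3.2). Suppose that $a\notin W$, and take a maximal admissible $D$ with $a_D\ne0$. Every $D'>D$ is admissible, so $a_{D'}=0$. By Lemma 3.2(a) and (4.2), $\langle a_D,u\rangle=\langle a,u\rangle=0$ for every product $u$ of test vectors for $D$. By Lemma 3.2(b), the test vectors of pattern $\alpha_i$ span the dual of $V_{\alpha_i}$. Their products therefore span the dual of $V_D$, and $a_D=0$. This is a contradiction. □

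To verify (A$_q$), we use the interchange operator of [12], which swaps two symbols in one index.

**Lemma 4.2.** *Let $q>s+1$ be a prime, and suppose that some solution on $\mathbb F_q^k$ is a linear subspace. Then (A$_q$) holds. In particular, it holds for every prime $q>k$.*

*Proof.* Let $X$ be the linear solution, and let $\delta$ be as in (4.1). Choose $T_0\subseteq T$ of size $s+1$. The space $X$ has dimension $s$, and any $s$ coordinates are independent on it. Hence its members satisfy a relation $\sum_{i\in T_0}\eta_ic_i=0$ with all $\eta_i\neq0$.

Identify the sides of $B$ with $\mathbb F_q$ so that $z_i=0$ for all $i$ and $v_i=\eta_i^{-1}$ for $i\in T_0$. Suppose that $c\in X$ has $c_i\in\{v_i,z_i\}$ for all $i\in T_0$. By the relation, the number of $i\in T_0$ with $c_i=v_i$ is divisible by $q$, and so it is zero. Thus $c$ vanishes on $T_0$, and $c=0$.

For $i\in T$, let $\tau_i$ interchange $v_i$ and $z_i$ in index $i$. The operator $\prod_{i\in T}(\tau_i-1)$ sends the unit vector of the zero tuple to $\delta$. It annihilates the unit vector of every other member of $X$, since that member is fixed by some $\tau_i$. Hence

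$$\delta=\prod_{i\in T}(\tau_i-1)\,1_X .$$

Expanding gives a signed sum of solutions on $B$ whose signs add up to zero.

For a prime $q>k$, the vectors $(\phi(1),\dots,\phi(k))$, with $\phi$ a polynomial of degree less than $s$ over $\mathbb F_q$, form a linear solution. □

For (B$_\kappa$) we use the following special case of a theorem of Keevash.

**Theorem 4.3** ([10, Theorem 1.7]). *There are $\varepsilon>0$ and $n_0$, depending only on $k$ and $s$, with the following property. Let $n\ge n_0$, and let $G$ be a set of $s$-tuples such that:*

*(i) for each partial tuple $g$ with $|g|\le s$, the number of extensions of $g$ in $G\cap M^S$ is the same for all $s$-sets $S$ containing the domain of $g$;*

*(ii) this number is at least $(1-\varepsilon)n$ when $|g|=s-1$.*

*Then some set of tuples covers each member of $G$ exactly once and covers no other $s$-tuple.*

In the terminology of [10], $G$ is a blowup of the complete $s$-graph on $K$, and (i) says that it is balanced. By (ii), all its densities lie in $[1-\varepsilon,1]$, and any $m$ neighbourhoods within one part have between $(1-m\varepsilon)n$ and $n$ common elements. For small $\varepsilon$ this gives the typicality required there.

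**Corollary 4.4.** *Condition (B$_\kappa$) holds with $\kappa=\max\{1,n_0,1/\varepsilon\}$.*

*Proof.* Let $Q$ be the partial assignment, and let $G$ be the set of $s$-tuples that it does not cover. The number in (i) is $n^{s-|g|}$ minus the number of tuples of $Q$ covering $g$, which does not depend on $S$. For $|g|=s-1$ it is at least $n-r\ge(1-\varepsilon)n$. The tuples given by Theorem 4.3 complete $Q$. □

**Theorem 4.5.** *For all $k>s\ge1$ there is a constant $C=C(k,s)$ such that the following hold whenever $d\ge1$ and $n\ge Cd$.*

*(a) Every identity of degree at most $d$ is derivable in degree $d$.*

*(b) The equations (2.1) define the affine hull of $P_{I,d}^{(k,s)}$.*

*(c) The dimension is*

$$\dim P^{(k,s)}_{I,d}=\dim P^{(k,s)}_d=\sum_{m=0}^{d}(-1)^{d-m}\binom{\rho-1-bm}{d-m}p_m-1 .$$

*One may take $C=\kappa q$ for any $q$ and $\kappa$ satisfying (A$_q$) and (B$_\kappa$).*

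*Proof.* Such $q$ and $\kappa$ exist by Lemma 4.2 and Corollary 4.4. Proposition 4.1 and Lemma 2.1 give (a) and (b), and show that both dimensions equal $h_0+h_1+\dots+h_d-1$. By Theorem 3.6, $h_0+\dots+h_d$ is the coefficient of $t^d$ in the series (3.4) divided by $1-t$. This gives (c). □

## 5 The axial assignment polytopes

For axial problems Theorem 4.3 is not needed, and the constant does not depend on the number of indices.

**Theorem 5.1.** *Let $s=1$, $k\ge2$ and $n\ge3d$. Then the conclusions of Theorem 4.5 hold, and*

$$\dim P^{(k,1)}_{I,d}=\sum_{m=0}^d(-1)^{d-m}\binom{k(n-1-m)}{d-m}\binom nm^{k}(m!)^{k-1}-1 .$$

*Proof.* The constant tuples form a linear solution on $\mathbb F_3^k$, so Lemma 4.2 gives (A$_3$). A partial assignment leaves the same number of symbols unused in every index, and these can be grouped into further tuples. Hence (B$_1$) holds. Finally, $b=k$, $\rho=k(n-1)+1$ and $p_m=\binom nm^k(m!)^{k-1}$. □

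The case $d=1$ is [12, Theorem 5.1], with the same range $n\ge3$.

**Corollary 5.2.** *For $k\ge2$ and $n\ge6$, the quadratic axial assignment polytope has dimension*

$$\dim P^{(k,1)}_{I,2}=\tfrac12n^k(n-1)^k-k(n-2)n^k+\binom{k(n-1)}2-1 .$$

For $k=2$ this equals $\frac12n(n-1)(n-2)(n-3)+(n-1)^2+1$, the known dimension of the quadratic assignment polytope [9, 13].

## 6 The planar assignment polytopes

For $s=2$, a solution is a set of $k-2$ mutually orthogonal Latin squares, and Theorem 4.5 applies for each $k$. For a single Latin square the constant is again explicit and Theorem 4.3 is not needed.

**Theorem 6.1.** *Let $(k,s)=(3,2)$ and $n\ge4d$. Then the conclusions of Theorem 4.5 hold, and*

$$\dim P^{(3,2)}_{I,d}=\sum_{m=0}^d(-1)^{d-m}\binom{3(n^2-n-m)}{d-m}p_m-1,$$

*where $p_m$ is the number of partial Latin squares of order $n$ with $m$ filled cells.*

*Proof.* An elementary vector has $T=K$, so its support is a $2$-box. It is the difference of the two Latin squares on that box, which gives (A$_2$). Evans [6] proved that a partial Latin square of order $r$ embeds in a Latin square of every order $n\ge2r$. This is (B$_2$). Finally, $b=3$ and $\rho=3n^2-3n+1$. □

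Each triple is in conflict with all but $(n-1)^3+3(n-1)^2$ triples. Hence $p_2=\frac12n^3(n-1)^2(n+2)$, and we obtain the following.

**Corollary 6.2.** *For $n\ge8$,*

$$\dim P^{(3,2)}_{I,2}=\tfrac12n^3(n-1)^2(n+2)-3n^3(n^2-n-1)+\binom{3n(n-1)}2-1 .$$

## 7 Identities that are not derivable

For $s=1$, every function on the solutions is a polynomial of degree at most $n$. Theorem 5.1 therefore covers a constant fraction of the relevant degrees. For $s\ge2$, a solution has $n^s$ tuples, and one might hope to go well beyond degree $n$. We show that this is impossible.

**Lemma 7.1.** *Let $\delta_1,\dots,\delta_d$ be elementary vectors whose supports pairwise meet in at most $s-1$ indices, and let $c^j$ lie in the support of $\delta_j$. Then $x_{c^1}\cdots x_{c^d}$ is not derivable in degree $d$.*

*Proof.* If it were derivable, it would lie in $J_d$. Consider the functional $\Lambda=\partial_{\delta_1}\cdots\partial_{\delta_d}$ on $\mathbb R[x]_d$, a product of directional derivatives. For each $s$-tuple $f$ we have $\langle\ell_f,\delta_j\rangle=0$, because $\delta_j$ sums to zero along some index outside the domain of $f$. So $\Lambda$ annihilates the multiples of $\ell_f(x)$.

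A monomial has a non-zero value under $\Lambda$ only if it takes one variable from each support. Then no two of its factors conflict. Hence $\Lambda(J_d)=0$. The supports are disjoint, so $\Lambda(x_{c^1}\cdots x_{c^d})=\pm1$. □

**Remark 7.2.** The hypotheses of the planar theorem in [12] are not sufficient in degree two. Let $s=2$, let $n\ge5$ be a prime power and let $k=n+1$, so that solutions exist. Each tuple of a solution shares an entry with $(n+1)(n-1)=n^2-1$ others, that is, with all of them. If $c$ and $c'$ differ in every index, $x_cx_{c'}$ is therefore an identity. By Lemma 7.1, applied to two supports that meet in no index, it is not derivable in degree two.

**Theorem 7.3.** *Let $k>s\ge2$ and $n\ge400k$. For some $d<5n/2$ there is a monomial of degree $d$ that is an identity and is not derivable in degree $d$.*

*Proof.* We construct supports as in Lemma 7.1, and choose tuples in them that lie in no common solution. Put $N=\lfloor(n-1)/2\rfloor$ and $r=n-2N+2\in\{3,4\}$. Name the following distinct symbols in the first three indices.

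- Index 1: a symbol $\infty$, and pairs $R_a$ for $a\in\mathbb Z_N$.
- Index 2: symbols $\xi_1,\dots,\xi_r$, and pairs $C_a$ for $a\in\mathbb Z_N\setminus\{0\}$.
- Index 3: pairs $E_a=\{\epsilon_a,\epsilon'_a\}$ for $a\in\mathbb Z_N$.

Call $\infty,\xi_1,\dots,\xi_r$ *special*. Start with boxes whose first three sides are

$$B^{0,a}:\ \{\infty\},\ C_a,\ E_a\quad(a\ne0),\qquad\qquad B^{j,a}:\ R_{a+j},\ \{\xi_j\},\ E_a\quad(1\le j\le r,\ a\in\mathbb Z_N),$$

and whose other sides are still empty. Their number is $d=N-1+rN<5n/2$. Boxes with the same first superscript form a *family*. Since $N>r$, any two boxes meet in at most one index. Each non-special symbol of a given index lies in at most five boxes.

We now add, one at a time, a symbol to each side $\{\infty\}$, to each side $\{\xi_j\}$, and to each empty side in the indices $4,\dots,k-s+2$. When adding to side $i$ of a box $B$, we choose a non-special symbol that lies in side $i$ of fewer than 20 boxes, and in side $i$ of no box that already meets $B$. This preserves the property that two boxes meet in at most one index.

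To see that such a symbol exists, count the excluded ones.

- At most $4$ symbols are special.
- At most $2d/20<n/4$ symbols already lie in 20 boxes.
- Each box in the family of $B$ has at most one non-special symbol in index $i$. This excludes fewer than $n/2$ symbols.
- A box from another family can meet $B$ only in one of the at most $2k$ non-special symbols of $B$. There are at most $40k$ such boxes, and they exclude at most $80k$ symbols.

The total is less than $3n/4+80k+4<n$.

Finally, give every box the side $\{1,2\}$ in each of the last $s-2$ indices. Each box now has $s+1$ sides of size two, and its other sides have size one. It is therefore the support of an elementary vector. Any two boxes meet in at most $s-1$ indices.

Choose tuples $c^{0,a}\in B^{0,a}$ with first entry $\infty$ and third entry $\epsilon'_a$. For $j\ge1$, choose $c^{j,a}\in B^{j,a}$ with second entry $\xi_j$ and third entry $\epsilon_a$. Let all these tuples have entry $1$ in the last $s-2$ indices, and let $Q$ be their set. By Lemma 7.1, $x_Q$ is not derivable in degree $d$.

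Suppose that a solution contains $Q$. For each $j=1,\dots,r$, it has a tuple that begins with $(\infty,\xi_j)$ and has entry $1$ in the last $s-2$ indices. This tuple is not in $Q$. Its third entry differs from every $\epsilon_a$, since otherwise it conflicts with $c^{j,a}$. It also differs from every $\epsilon'_a$ with $a\ne0$, since otherwise it conflicts with $c^{0,a}$. This leaves $n-(2N-1)=r-1$ possible third entries, so two of these $r$ tuples conflict. Hence no solution contains $Q$, and $x_Q$ is an identity. □

## 8 Concluding remarks

The equality of dimensions between an assignment polytope and its linear relaxation persists for every $(k,s)$ in all degrees up to $n/C(k,s)$, with the common value given by (1.1). The algebraic part of the proof needs only $n\ge2d$. The remaining loss comes from realising elementary vectors on small boxes and completing the result to a solution.

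We have not determined the best constant $C(k,s)$, and for $s\ge2$ and $k\ge4$ our proof gives no explicit value. By Theorem 4.5, an explicit linear bound for completing partial assignments would supply one. With the affine hull known in this range, the facets of $P_{I,d}^{(k,s)}$ are the natural next subject.

## References

[1] Appa G., Magos D. and Mourtos I., On multi-index assignment polytopes, Linear Algebra and its Applications **416** (2006) 224–241.

[2] Balas E. and Saltzman M.J., Facets of the three-index assignment polytope, Discrete Applied Mathematics **23** (1989) 201–229.

[3] Braun G., Brown-Cohen J., Huq A., Pokutta S., Raghavendra P., Roy A., Weitz B. and Zink D., The matching problem has no small symmetric SDP, arXiv:1504.00703.

[4] Bulutoglu D.A., Finding the dimension of a non-empty orthogonal array polytope, arXiv:1909.02123.

[5] Euler R., Burkard R.E. and Grommes R., On Latin squares and the facial structure of related polytopes, Discrete Mathematics **62** (1986) 155–181.

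[6] Evans T., Embedding incomplete Latin squares, American Mathematical Monthly **67** (1960) 958–961.

[7] Graver J.E. and Jurkat W.B., The module structure of integral designs, Journal of Combinatorial Theory A **15** (1973) 75–90.

[8] Halverson T. and Ram A., Partition algebras, European Journal of Combinatorics **26** (2005) 869–921.

[9] Jünger M. and Kaibel V., The QAP-polytope and the star transformation, Discrete Applied Mathematics **111** (2001) 283–306.

[10] Keevash P., The existence of designs II, arXiv:1802.05900.

[11] Lee J., The dimension of multi-index assignment polytopes and Latin-square transversal polytopes, via association schemes, arXiv:2611.12780.

[12] Magos D., Mourtos I. and Appa G., Polyhedral results for assignment problems, CDAM Research Report LSE-CDAM-2002-01 (2002).

[13] Padberg M. and Rijal M.P., *Location, Scheduling, Design and Integer Programming* (Kluwer Academic Publishers, 1996).

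[14] Rhoades B., Increasing subsequences, matrix loci, and Viennot shadows, arXiv:2306.08718.

[15] Sherali H.D. and Adams W.P., A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM Journal on Discrete Mathematics **3** (1990) 411–430.
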